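# Generalization bounds for search algorithms that do not count

Claude

*Autonomous unpublished manuscript*

**Abstract**

Search tree, Occam and compression bounds charge an overfit of order $\sqrt{K/l}$ to an algorithm that makes $K$ bits of choices on $l$ iid examples. This paper removes the square root for a wide class of algorithms. Suppose there are polynomially many steps, each decided by a circuit of constant depth and polynomial size. The gates are AND, OR, NOT and $\mathrm{MOD}_p$ for one fixed prime $p$, and the inputs are arbitrary predicates of boundedly many examples. Then, at fixed confidence, the overfit is at most a test set deviation bound plus $(K+1)\,\mathrm{polylog}(l)/l$, plus $1/l$ for each stored example. No stability and no small training error is assumed. The rate is sharp up to logarithmic factors. The proof rests on a new inequality: conditioning independent variables on the non-vanishing of a polynomial of degree $D$, over any field, has no more effect than changing $D$ of them.

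## 1 Introduction

### 1.1 The problem setup

The training set $\mathcal S=(Z_1,\dots,Z_l)$, $l\ge2$, consists of independent examples $Z_i=(X_i,Y_i)$ from an unknown distribution $\mathbf P$ on $\mathcal Z=\mathcal X\times\mathcal Y$. An independent copy of $\mathcal S$ is written $\mathcal S'$. In the notation of Gat [1], $f^M$ is the error indicator of the classifier selected by an algorithm $M$, and the overfit is

$$\mathbf E_{\mathbf P-\mathcal S}f^M=\mathbf E_{\mathbf P}f^M-\frac1l\sum_{i=1}^l f^M(Z_i).$$

Logarithms are natural. All sets and functions are assumed measurable, jointly in their arguments.

Suppose that $M$ walks down a search tree, and let $e^K$ be the product of the numbers of choices along its path. The bounds of Freund [2], Langford and Blum [3] and Gat [1] rest on the fact that, with probability at least $1-\delta$,

$$|\mathbf E_{\mathbf P-\mathcal S}f^M|\le\sqrt{\frac{K+\log(2/\delta)}{2l}}.\tag{1}$$

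These works reduce $K$ by pruning unlikely branches. Information bounds [4, 5] replace it by an entropy or a mutual information. The square root remains, and the usual refinements turn it into $K/l$ only when the training error is itself of order $K/l$. Whether search tree bounds are sharp is left open in [1].

### 1.2 Search algorithms that do not count

Two kinds of step appear in [1]. A greedy step compares numbers of errors. A search-correct step only needs to find a misclassified example. Inequality (1) treats them alike. This paper shows that their costs differ quadratically, and that the cheap kind includes much more than search-correct steps.

For this introduction, call a step *restricted* if it is decided by a circuit of the kind described in the abstract. Any rule written with a fixed number of nested phrases "there is an example such that" and "for every example" is restricted, however complicated the relation between the examples. So are rules built from a fixed number of nested minima and maxima.

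The results are as follows.

- **Only unrestricted steps go under the square root.** Let $M$ take polynomially many steps and store $m$ examples. Let $K_0$ be the part of $K$ due to unrestricted steps. With probability at least $1-\delta$,

$$|\mathbf E_{\mathbf P-\mathcal S}f^M|\le\sqrt{\frac{K_0+\log(4/\delta)}{2l}}+\frac{m+\mathrm{polylog}(l)\,(K+\log(2/\delta))}{l}.$$

  If all steps are restricted, the expected overfit is bounded linearly in the entropy of the path (Theorem 3).

- **The bound is not special to error rates.** It extends to every statistic with bounded differences, even one chosen by the search (Theorem 2).

- **Limited counting has an intermediate price.** One layer of gates that count up to $t$ multiplies the linear term by $\sqrt t$. At fixed depth these rates are attained up to logarithmic factors, until the square root rate is reached at $t\approx l/K$ (Theorem 4).

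For instance, after $\sqrt l/\mathrm{polylog}(l)$ restricted binary decisions the training error is still accurate to order $l^{-1/2}$. Inequality (1) gives only about $l^{-1/4}$.

The closest results in learning theory concern compression to $m$ examples. In the agnostic case the general rate is $\sqrt{m\log(l/m)/l}$, and it cannot be improved [6]. For stable schemes, whose output survives the deletion of unstored examples, [7] gives $\sqrt{m/l}$, and a bound with leading term $m/l$ can be derived from Campi and Garatti [8]. If each output bit is computed by an AND/OR circuit, a linear bound on the expected overfit follows from Boppana's sensitivity theorem [9]. The last three all use stability. Restricted steps need not be stable: a parity gate may change its value whenever any one label changes.

The proof uses the polynomial approximation of circuits due to Razborov [10] and Smolensky [11]. The new ingredient is Theorem 1, which descends from Smolensky's dimension argument. Chattopadhyay, Hatami, Lovett and Tal [12] applied that argument to Hamming balls in the Boolean cube to bound the first Fourier level of a polynomial over $\mathbb F_2$. In the present terms, this bounds the expected overfit of one binary decision on fair coins. A related inequality for Hilbert functions is in [13]. Theorem 1 applies to arbitrary sets and product measures, and it loses nothing when the conditioning event is rare. Its generic change of basis is a device familiar from algebraic shifting [14].

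## 2 Polynomials and circuits

The distance between two sequences in $\mathcal Z^n$ is the number of positions at which they differ.

**Definition 1** *A function from $\mathcal Z^n$ to a field has degree at most $D$ if it is a finite sum of functions, each depending on at most $D$ coordinates.*

The degree of a product is at most the sum of the degrees.

Fix a prime $p$. The inputs of a circuit are *predicates*, that is, arbitrary $\{0,1\}$-valued functions of the examples at specified positions. The gates have any finite fan-in and are of the following kinds:

- AND and OR gates;
- $\mathrm{MOD}_p$ gates, which output 1 when the number of ones among the inputs is not divisible by $p$;
- threshold gates, which output 1 when at least $j$ inputs are 1.

Negations are free. The size of a circuit is its number of gates, and its depth is the largest number of gates on a path. A single predicate is a circuit of size and depth 0.

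**Definition 2** *Let $r,t\ge1$. A circuit has type $(d,r,t,a)$ if its depth is at most $d$, each predicate reads at most $r$ examples, each threshold gate has $j\le t$, and each path contains at most $a$ threshold gates.*

The circuits of the introduction have $a=0$. Put

$$\Lambda(s)=C\,r\,t^{a/2}\,\bigl(C\log(s+2)\bigr)^d,$$

where $C$ is a sufficiently large constant depending only on $p$.

The following theorem of Srinivasan, Tripathi and Venkitesh [15] will be used. For all $n,j\ge1$ and $0<\eta\le1/8$ there is a random polynomial over $\mathbb F_p$ of degree at most

$$C_p\left(\sqrt{j\log(1/\eta)}+\log(1/\eta)\right)\tag{2}$$

which, at each $x\in\{0,1\}^n$, equals $\mathbf 1\{\sum_i x_i\ge j\}$ with probability at least $1-\eta$. The case $j=1$ covers AND and OR and is classical [10, 11]. The next lemma is the standard consequence, with the error reduction arranged as in [16].

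**Lemma 1** *Let $A\subseteq\mathcal Z^n$ be the set accepted by a finite conjunction of circuits of type $(d,r,t,a)$ and total size at most $s$. For every probability measure $\mu$ and every $0<\epsilon\le1/2$ there is $F:\mathcal Z^n\to\{0,1\}\subseteq\mathbb F_p$, of degree at most $\Lambda(s)\log(1/\epsilon)$, with $\mu(F\ne\mathbf 1_A)\le\epsilon$.*

**Proof:** Replace a negation by $1-x$ and a $\mathrm{MOD}_p$ gate by $(\sum_i x_i)^{p-1}$. Replace every other gate by a random polynomial with error $1/(8(s+1))$. By (2), its degree is $O(\log(s+2))$ for AND and OR, and $O(\sqrt t\log(s+2))$ for a threshold gate. Replace the final conjunction by a random polynomial with error $1/8$ and degree $O(1)$.

Compose these polynomials and raise the result to the power $p-1$. This gives a random $\{0,1\}$-valued function of degree at most $\Lambda(s)/11$, if $C$ is large enough. By a union bound over the gates, it is wrong at each point with probability at most $1/4$.

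Let $w$ be the least odd integer with $w\ge8\log(1/\epsilon)$, so that $w\le11\log(1/\epsilon)$. Apply the multilinear polynomial for majority to $w$ independent copies. By Hoeffding's inequality, the error at each point is at most $e^{-w/8}\le\epsilon$. Some realization therefore has error at most $\epsilon$ under $\mu$. □

## 3 A conditioning inequality

### 3.1 Conditioning on a polynomial

**Theorem 1** *Let $\mu$ be a product probability measure on $\mathcal Z^n$. Let $F$ have degree at most $D$ over any field, and put $A=\{F\ne0\}$. If $U$ contains every sequence within distance $D$ of a member of $T$, then*

$$\mu(A\cap T)\le\mu(A)\,\mu(U).$$

For finite $\mathcal Z$ and $\mu(A)>0$, Strassen's theorem [17] gives an equivalent statement: $\mu(\cdot\mid A)$ and $\mu$ can be coupled so that the two sequences always differ in at most $D$ positions. The function $x_1\cdots x_D$ of fair bits shows that $D$ cannot be reduced. For an arbitrary event $A$, Marton's inequality [18] gives an expected distance of at most $\sqrt{(n/2)\log(1/\mu(A))}$. The distance in Theorem 1 depends on neither $n$ nor $\mu(A)$.

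**Proof:** First let $\mu$ be uniform on $\Omega=\{1,\dots,N\}^n$. For a matrix $G$ indexed by $\Omega$, write $G[R,W]$ for its submatrix with rows $R$ and columns $W$.

Extend the field by independent indeterminates $\xi^{(i)}_{bc}$, for $i\le n$ and $b,c\le N$. Let $G_i=(\xi^{(i)}_{bc})_{b,c}$ and $G=G_1\otimes\dots\otimes G_n$, so that

$$G(x,y)=\prod_{i=1}^n\xi^{(i)}_{x_iy_i}.$$

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be a tuple of permutations of $\{1,\dots,N\}$, acting on $\Omega$ coordinatewise. Then

$$G[\sigma W,W]\ \text{ is nonsingular for every }W\subseteq\Omega\text{ and every }\sigma.\tag{3}$$

Indeed, its determinant is a polynomial in the indeterminates. The substitution $\xi^{(i)}_{bc}=\mathbf 1\{b=\sigma_i(c)\}$ turns the submatrix into a permutation matrix, so this polynomial is not zero.

Let $\Delta$ be the diagonal matrix with entries $F(x)$, and put $B=G^{-1}\Delta G$. Consider a summand of $F$ that depends only on the coordinates in $J$, where $|J|\le D$. Its diagonal matrix has the form $\Delta_J\otimes\mathrm{Id}$, with the identity acting on the coordinates outside $J$. Its conjugate is

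$$(G_J^{-1}\Delta_JG_J)\otimes\mathrm{Id},\qquad G_J=\bigotimes_{i\in J}G_i.$$

Hence $B(x,y)=0$ whenever $x$ and $y$ are at distance greater than $D$. The columns of $B$ indexed by $T$ thus vanish outside the rows $U$. From $\Delta G=GB$ it follows that, for every set of rows $R$,

$$\Delta[R,R]\,G[R,T]=G[R,U]\,B[U,T].\tag{4}$$

Take $R=T$. By (3), the left side of (4) has rank $|A\cap T|$. Therefore

$$|A\cap T|\le\operatorname{rank}B[U,T].$$

Now take $R=\sigma U$. By (3), the right side of (4) has the same rank as $B[U,T]$. The left side has at most $|A\cap\sigma U|$ nonzero rows. Therefore

$$\operatorname{rank}B[U,T]\le|A\cap\sigma U|.$$

For uniformly random $\sigma$, the mean of $|A\cap\sigma U|$ is $|A||U|/|\Omega|$. This proves the uniform case.

For general $\mu=\mu_1\otimes\dots\otimes\mu_n$, draw independent variables $Z_{i,b}\sim\mu_i$ for $i\le n$ and $b\le N$. Define $\phi:\Omega\to\mathcal Z^n$ by $\phi(x)=(Z_{1,x_1},\dots,Z_{n,x_n})$, and put $\hat\mu(E)=|\phi^{-1}E|/|\Omega|$. The function $F\circ\phi$ has degree at most $D$, and $\phi$ does not increase distances. The uniform case gives

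$$\hat\mu(A\cap T)\le\hat\mu(A)\,\hat\mu(U).$$

For any set $E$, the mean of $\hat\mu(E)$ is $\mu(E)$. Its variance is at most $n/N$, because $\phi(x)$ and $\phi(x')$ are independent when $x$ and $x'$ differ in every coordinate. Letting $N\to\infty$ completes the proof. □

### 3.2 Conditioning on a circuit

**Lemma 2** *Let $A$ and $\epsilon$ be as in Lemma 1, and let $\mu$ be a product probability measure. If $U$ contains every sequence within distance $\Lambda(s)\log(1/\epsilon)$ of a member of $T$, then*

$$\mu(A\cap T)\le\mu(A)\,\mu(U)+\epsilon.$$

**Proof:** Take $F$ from Lemma 1 and put $A'=\{F\ne0\}$. By Theorem 1,

$$\mu(A\cap T)\le\mu(A')\mu(U)+\mu(A\setminus A')\le\mu(A)\mu(U)+\mu(A'\setminus A)+\mu(A\setminus A').$$

The last two terms add up to at most $\epsilon$. □

## 4 Search trees with restricted steps

### 4.1 The search tree and its weights

**Definition 3** *A search algorithm consists of a finite rooted tree of height at most $k$, together with:*

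- *for each non-leaf $v$, a partition of $\mathcal Z^l$ into sets $E_u$, $u\in\mathrm{offsp}(v)$;*
- *for each node $v$, a set $I(v)\subseteq\{1,\dots,l\}$ of stored positions, contained in that of each offspring;*
- *for each leaf $v$ and each $z\in\mathcal Z^{I(v)}$, a classifier $c_{v,z}$.*

*The algorithm starts at the root and repeatedly moves to the offspring $u$ with $\mathcal S\in E_u$. At the leaf $V$ that it reaches, it outputs $c_{V,z}$, where $z=\mathcal S_{I(V)}$ lists the stored examples.*

Stored examples allow continuous classifier spaces. A randomized algorithm is covered by conditioning on its random bits.

Fix a type $(d,r,t,a)$ and a size $s$. A non-leaf is *restricted* if each of its sets $E_u$ is accepted by a finite conjunction of circuits of this type and of total size at most $s$. Here a predicate may read all the examples in $I(u)$ in addition to its own $r$ examples. Nothing is assumed about the other nodes. Write $\Lambda=\Lambda(ks)$.

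Give each non-root node a weight $q(u)\ge0$, so that the weights of the offspring of any node add up to at most 1. For a leaf $v$ put

$$K(v)=\sum_u\log\frac1{q(u)},$$

where the sum is over the non-root nodes on the path to $v$. Let $K_0(v)$ be the same sum over those $u$ whose parent is not restricted.

The weights may depend on $\mathbf P$ but not on $\mathcal S$. Uniform weights give the quantity $K$ in (1). Weights that are uniform on a partial search tree, and zero elsewhere, reproduce the pruning of [1].

### 4.2 A bound for general statistics

Fix $0<\beta\le1/2$ and put

$$D(v)=|I(v)|+\Lambda\bigl(K(v)+\log(1/\beta)\bigr).$$

**Theorem 2** *For each leaf $v$ and each $z\in\mathcal Z^{I(v)}$, let $g_{v,z}:\mathcal Z^l\to\mathbb R$ change by at most 1 when one example is changed. Let the numbers $\tau_{v,z}$ satisfy*

$$\mathbf P\bigl(g_{v,z}(\mathcal S')>\tau_{v,z}\bigr)\le\alpha e^{-K_0(v)}.$$

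*Then, with probability at least $1-\alpha-\beta$, the leaf $v=V$ and the stored examples $z=\mathcal S_{I(V)}$ satisfy*

$$g_{v,z}(\mathcal S)\le\tau_{v,z}+D(v).$$

**Proof:** Leaves with $K(v)=\infty$ can be ignored. For any other leaf $v$, let $A_v$ be the intersection of the sets $E_u$ over those $u$ on the path to $v$ whose parent is restricted. Then $\{V=v\}\subseteq A_v$.

The first step is to show that, for every $z$ and $\tau$,

$$\mathbf P\bigl(A_v,\ g_{v,z}(\mathcal S)>\tau+D(v)\,\big|\,\mathcal S_{I(v)}=z\bigr)\le\mathbf P\bigl(A_v\,\big|\,\mathcal S_{I(v)}=z\bigr)\,\mathbf P\bigl(g_{v,z}(\mathcal S')>\tau\bigr)+\beta e^{-K(v)}.\tag{5}$$

Write $g=g_{v,z}$. Write a training set as $(z,w)$, where $w$ lists the unstored examples, and let $\mu$ be the product law of $w$. With $z$ fixed, $A_v$ is accepted by a conjunction of circuits in $w$, of type $(d,r,t,a)$ and total size at most $ks$.

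By Fubini's theorem there is $z'$ such that the set $U=\{w:g(z',w)>\tau\}$ has $\mu(U)\le\mathbf P(g(\mathcal S')>\tau)$. Let $T=\{w:g(z,w)>\tau+D(v)\}$. Replacing $z$ by $z'$ changes $g$ by at most $|I(v)|$. So $U$ contains every sequence within distance $D(v)-|I(v)|$ of a member of $T$. Lemma 2 with $\epsilon=\beta e^{-K(v)}$ now gives (5).

Next, for every training set,

$$\sum_{v}e^{-K(v)}\le1\qquad\text{and}\qquad\sum_v\mathbf 1_{A_v}(\mathcal S)\,e^{-K_0(v)}\le1,\tag{6}$$

where the sums are over leaves. Each sum adds up products of weights along paths, and the weights leaving any node total at most 1. In the first sum the weights are $q(u)$. In the second they are $\mathbf 1_{E_u}(\mathcal S)$ below a restricted node and $q(u)$ below any other node.

Put $\tau=\tau_{v,z}$ in (5), integrate over $z$ and sum over $v$. By (6), the probability of failure is at most

$$\alpha\sum_v\mathbf P(A_v)e^{-K_0(v)}+\beta\sum_ve^{-K(v)}\le\alpha+\beta.\qquad\square$$

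When all nodes are restricted, $\tau_{v,z}$ is the ordinary critical value for an independent test set. For example, let $g_{v,z}$ count correct classifications. The exact binomial upper confidence limit of level $1-\alpha$ then remains valid on the training set, at level $1-\alpha-\beta$, once $D(V)$ is added to the number of errors.

### 4.3 The overfit bound

**Theorem 3** *For every search algorithm, every $\mathbf P$ and every $0<\delta<1$, with probability at least $1-\delta$,*

$$|\mathbf E_{\mathbf P-\mathcal S}f^M|\le\sqrt{\frac{K_0(V)+\log(4/\delta)}{2l}}+\frac{|I(V)|+\Lambda\bigl(K(V)+\log(2/\delta)\bigr)}{l}.\tag{7}$$

*If every non-leaf is restricted and $H$ is the entropy of $V$, then also*

$$\bigl|\mathbf E\,[\mathbf E_{\mathbf P-\mathcal S}f^M]\bigr|\le\frac{\mathbf E|I(V)|+\Lambda(H+\log l)+1}{l}.\tag{8}$$

**Proof:** Let $f_{v,z}$ be the error indicator of $c_{v,z}$. For (7), apply Theorem 2 with $\alpha=\beta=\delta/2$ and $g_{v,z}(\mathcal S)=l\,|\mathbf E_{\mathbf P-\mathcal S}f_{v,z}|$. Hoeffding's inequality permits the choice

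$$\tau_{v,z}=\sqrt{l\,\bigl(K_0(v)+\log(4/\delta)\bigr)/2}.$$

For (8), let $q(u)$ be the probability of reaching $u$ given that its parent is reached, and discard nodes of probability zero. Then $\mathbf E K(V)=H$ and $A_v=\{V=v\}$. Take $\beta=1/l$, and let $g_{v,z}$ count the errors of $c_{v,z}$. Integrating (5) over $0\le\tau\le l$ gives

$$\mathbf E\bigl[\mathbf 1_{A_v}\,(g_{v,z}(\mathcal S)-D(v))_+\,\big|\,\mathcal S_{I(v)}=z\bigr]\le\mathbf P\bigl(A_v\,\big|\,\mathcal S_{I(v)}=z\bigr)\;l\,\mathbf E_{\mathbf P}f_{v,z}+e^{-K(v)}.$$

Integrate over $z$ and sum over $v$ to obtain

$$-\,l\,\mathbf E\,[\mathbf E_{\mathbf P-\mathcal S}f^M]\le\mathbf E D(V)+1.$$

Counting correct classifications in place of errors gives the other sign. □

For an algorithm that stores no examples, (8) should be compared with the bound $\sqrt{H/(2l)}$ of [4, 5].

## 5 Application to randomized search-correct algorithms

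These algorithms [1], which include the randomized perceptron, repeatedly correct the current classifier on a random misclassified example. Implement each step by drawing a random order of the positions and storing the first misclassified example in that order. Suppose that the algorithm stops when no such example exists, when a rule based on the stored examples says so, or after a fixed number of steps.

Given the orders, the event that the example of rank $j$ is selected is a conjunction of predicates. Each reads one example besides those stored. Thus $d=a=0$ and $r=1$, and with $p=2$ the factor $\Lambda$ is an absolute constant.

Give weight $1/(2j(j+1))$ to rank $j$, and weight $1/2$ to the outcome that nothing is misclassified. If the corrections occur at ranks $j_1,\dots,j_m$, then (7) gives, with probability at least $1-\delta$,

$$|\mathbf E_{\mathbf P-\mathcal S}f^M|\le\sqrt{\frac{\log(4/\delta)}{2l}}+\frac{C'}{l}\left(\sum_{i=1}^m\log(2j_i)+\log\frac2\delta\right),$$

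where $C'$ is an absolute constant. The data need not be separable. The Hoeffding form of the bound in [1] has the cost of the search under the square root, so it is not sharp for these algorithms.

These algorithms are stable, and a comparable bound can be derived from [8]. The next application has no such restriction.

## 6 Application to rules defined by quantifiers

### 6.1 Selecting prototypes

At each step, consider a property of positions of the form

$$\psi(i)=Q_1j_1\ \cdots\ Q_dj_d\ \ \theta(i,j_1,\dots,j_d).$$

Each $Q$ is $\forall$ or $\exists$ and ranges over $\{1,\dots,l\}$. The relation $\theta$ may depend in any way on the $d+1$ positions, on the examples at those positions, and on the examples stored so far. The algorithm stores the first example satisfying $\psi$. It stops if there is none, or after a fixed number of steps, at most $l$. Its classifier is any function of the stored examples.

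**Corollary 1** *If such an algorithm makes $m$ selections, where $m$ may depend on the data, then with probability at least $1-\delta$,*

$$|\mathbf E_{\mathbf P-\mathcal S}f^M|\le\sqrt{\frac{\log(4/\delta)}{2l}}+\frac{C_d\,(\log l)^d\bigl((m+1)\log l+\log(2/\delta)\bigr)}{l},$$

*where $C_d$ depends only on $d$.*

**Proof:** Each $\psi(i)$ is a circuit of type $(d,d+1,1,0)$ with at most $dl^{d-1}$ gates. Each outcome of a step is a conjunction of at most $l$ such circuits or their negations. So all nodes are restricted, with $s\le dl^d$ and $k\le l$. Apply (7) with $p=2$ and all weights equal to $1/(l+1)$. □

One example is the condensed nearest neighbor rule [19] combined with one-neighbor editing [20]. Here $\psi(i)$ says that the stored prototypes misclassify $Z_i$, and that a nearest neighbor of $X_i$ among the other training points has label $Y_i$. This takes two quantifiers. Selecting the misclassified example that lies farthest from the opposite class takes three.

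Neither rule is stable, since deleting an unstored example can change the selection. Corollary 1 replaces the compression rate $\sqrt{m\log(l/m)/l}$ by $m\,\mathrm{polylog}(l)/l$ plus the test set term, in every metric space.

### 6.2 Exploring before fitting

Suppose that an analyst adaptively asks $k\le l$ yes-or-no questions about $\mathcal S$ and receives exact answers. Each question is a sentence with a fixed number of quantifiers over the examples. The analyst then names any statistic that changes by at most 1 when one example is changed. By Theorem 2 with $\beta=1/l$, its test set critical value remains valid after an increase of $k\,\mathrm{polylog}(l)$, at a cost of $1/l$ in level.

The statistic may be $l\sup_{c\in\mathcal C}|\mathbf E_{\mathbf P-\mathcal S}f_c|$, where $f_c$ is the error indicator of $c$ and the class $\mathcal C$ is chosen from the answers. So any uniform convergence bound for a fixed class also holds for the selected class, with an added $k\,\mathrm{polylog}(l)/l$. An arbitrary algorithm can then be run on that class with the same data.

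## 7 Sharpness of the bounds

**Theorem 4** *Let $k,b\ge1$, $a\ge0$ and $N\ge8$ be integers, let $t\ge3$ be odd, and let $l\ge kN^bt^a$. There are a distribution and an algorithm with*

$$\mathbf E\,[\mathbf E_{\mathbf P-\mathcal S}f^M]\ge\frac{k}{3l}\left(\frac t2\right)^{a/2}\left(\frac{\log N}{2}\right)^{b-1}.$$

*The algorithm stores no examples and makes $k$ binary decisions, each by a circuit of type $(a+b,1,t,a)$ and size at most $l$.*

**Proof:** The decisions use a read-once formula of the familiar iterated tribes kind. Its first $b$ layers consist of negated OR gates, with fan-in $kN$ in the first layer and $N$ in the others. These are followed by $a$ layers of majority gates of fan-in $t$. There are $kN^bt^a\le l$ inputs, and fewer gates than inputs.

Let the inputs be independent bits of mean $u_0$. Let $u_j$ be the mean of a gate in layer $j\le b$, so that

$$u_1=(1-u_0)^{kN},\qquad u_{j+1}=(1-u_j)^N\quad(1\le j<b).$$

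Choose $u_0$ so that $u_b=1/2$. If $1\le j<b$ and $1/(2N)\le u_{j+1}\le1/2$, then

$$\frac1{2N}\le1-2^{-1/N}\le u_j\le\frac{\log(1/u_{j+1})}{N}\le\frac{\log(2N)}N\le N^{-1/2}.$$

By downward induction, this holds for all $1\le j<b$. In the same way, $u_0\le\log(2N)/(kN)\le1/(2k)$.

A layer of fan-in $n$ satisfies

$$\left|\frac{d\log u_{j+1}}{d\log u_j}\right|=\frac{nu_j}{1-u_j}\ge\log\frac1{u_{j+1}}.$$

A majority layer maps the mean $1/2$ to itself, with derivative

$$t\binom{t-1}{(t-1)/2}2^{-(t-1)}\ge\sqrt{t/2}.$$

Let $\rho(u)$ be the acceptance probability of the formula when the inputs have mean $u$. Negate the formula if necessary, so that $\rho'(u_0)>0$. The chain rule gives

$$u_0\,\rho'(u_0)\ge\frac{\log2}{2}\left(\frac{\log N}2\right)^{b-1}\left(\frac t2\right)^{a/2}.\tag{9}$$

Now let $\mathcal X=\{0,\dots,k\}$ and $\mathcal Y=\{0,1\}$. Give mass $u_0$ to each pair $(x,y)$ with $x\ge1$, and the remaining mass to $(0,0)$. For each $x\ge1$ the algorithm evaluates the formula on the bits $\mathbf 1\{Z_i=(x,1)\}$, $i\le kN^bt^a$, and uses the result $B_x$ as the label of $x$. It labels the point 0 with 0.

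The risk of this classifier is always $ku_0$. Its expected overfit is therefore

$$\frac1l\sum_{x=1}^k\sum_{i=1}^l\mathbf E\bigl[B_x\bigl(\mathbf 1\{Z_i=(x,1)\}-\mathbf 1\{Z_i=(x,0)\}\bigr)\bigr].$$

The term indexed by $i$ is $u_0$ times the difference between the acceptance probabilities with input $i$ set to 1 and to 0. It vanishes if $i$ is not an input. These differences add up to $\rho'(u_0)$, so the expected overfit equals $ku_0\rho'(u_0)/l$. Now use (9) and $(\log2)/2>1/3$. □

Three cases show how far Theorem 3 can be improved.

- Take $a=0$, fixed $b$, large $l$, $\log l\le k\le\sqrt l$ and $N=\lfloor l^{1/(2b)}\rfloor$. The lower bound has order $k(\log l)^{b-1}/l$, and (8) has order $k(\log l)^b/l$. The power of the logarithm is correct to within one.
- Take $b=1$ and $N=8$. The factor $t^{a/2}$ is necessary, up to a constant depending on $a$, whenever $8kt^a\le l$.
- Take $a=b=1$, $N=8$ and $l\ge24k$, and let $t$ be the largest odd integer not exceeding $l/(8k)$. The expected overfit has order $\sqrt{k/l}$. One layer of unlimited counting thus attains the rate in (1), and the term $K_0$ in (7) is needed.

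## 8 Conclusions

The number of choices in a search does not by itself determine the worst-case overfit. At constant depth and polynomial size, $k$ binary decisions with one layer of counting up to $t\le l/k$ cost $k\sqrt t/l$, up to logarithmic factors. The square root bound corresponds to the top of this range. The underlying reason is Theorem 1: a selection event of degree $D$ affects the sample no more than changing $D$ examples.

The bounds do not improve the cost of greedy steps that compare large counts exactly, and the constants in $\Lambda$ have not been optimized. A gap of one logarithmic factor remains for circuits without threshold gates. The restriction to one prime marks a limit of the method. By Theorem 4, a version of Theorem 3 allowing both $\mathrm{MOD}_2$ and $\mathrm{MOD}_3$ gates would imply that such circuits, at constant depth and polynomial size, cannot compute majority.
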